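# Location-scale models as Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Gaussian model on any simply-connected symmetric space of non-positive curvature is shown to be a Hadamard manifold under its Rao-Fisher information metric. Its sectional curvature is strictly negative and bounded below. This covers covariance matrices of every size, whereas the property had previously been observed only on hyperbolic spaces of dimension at most four. The sign of the curvature depends on the third derivative of a normalising factor which, in general, has no closed form. This derivative is controlled by a new inequality, obtained from the convexity of the solution of a Poisson equation. The Hadamard property is also proved for the Riemannian Laplace model on every irreducible symmetric space of non-compact type, and for the von Mises-Fisher model in every dimension. The last result settles a conjecture of Said, Bombrun and Berthoumieu. In contrast, the Gaussian model on a sphere always has some positive sectional curvature.

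## I. Introduction

The Rao-Fisher information metric makes the isotropic normal distributions on $\mathbb R^N$ into a hyperbolic space. In particular, they form a Hadamard manifold: a complete, simply-connected manifold of non-positive sectional curvature. This guarantees that two distributions are joined by just one geodesic, and that a finite set of distributions has just one barycentre. The subject of this paper is whether the same holds when the data lie in a curved space $M$.

The main example is the Riemannian Gaussian model [3], [4], with densities

$$p(x|\bar x,\sigma)\propto\exp\left[-\frac{d^2(x,\bar x)}{2\sigma^2}\right],\qquad (\bar x,\sigma)\in\mathcal M=M\times(0,\infty).\tag{1}$$

Here $M$ is a symmetric space, such as the space $\mathcal P_n$ of $n\times n$ covariance matrices, and densities are taken with respect to Riemannian volume.

Said, Bombrun and Berthoumieu [1] proved that invariant location-scale models on irreducible symmetric spaces have warped Rao-Fisher metrics, and asked which of these models give Hadamard manifolds. By numerical computation, they found negative curvature for the von Mises-Fisher model on $S^{n-1}$ with $n\le 8$, and conjectured it for all $n$. They found the same for (1) on hyperbolic spaces of dimensions 2, 3 and 4. The earlier note [2] had considered the von Mises-Fisher model on $S^2$ and the Gaussian model on the hyperbolic plane, and had conjectured negative curvature for all such warped metrics.

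The sign of the curvature is known for several exponential families. It is negative for Dirichlet distributions [5]. Both signs occur for multivariate normal distributions with unknown mean and covariance [6], and their exact range was recently found in [7]. These calculations use an explicit Hessian potential. They do not apply to (1), which on a curved space is not an exponential family in $\bar x$, and whose normalising factor is a multiple integral of random matrix type. No result on the sign of its curvature appears to be known for $\mathcal P_n$, or for any irreducible space of higher rank.

The main result, Theorem 1 of Section III, states that (1) is a Hadamard manifold whenever the symmetric space $M$ is one. Moreover, the curvature of $\mathcal M$ is strictly negative, even when $M$ contains flat planes. Section IV proves the inequality behind this theorem, which implies that $\log\mathbb E\,d^2(x,\bar x)$ is a convex function of $\log\sigma$.

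Section V treats two further models. Theorem 2 deduces the Hadamard property of the Riemannian Laplace model from the same inequality. Theorem 3 proves the von Mises-Fisher conjecture of [1], by a separate and more elementary argument. Section VI shows that the general conjecture of [2] fails for (1) on every sphere. Section II collects the required background, and the longer proofs are placed in the appendices.

## II. Background on warped metrics and symmetric spaces

### A. Curvature of a multiply-warped metric

Let $M=M_1\times\dots\times M_l$ be a product of complete manifolds with metrics $Q_q$. A multiply-warped metric on the product of $M$ with an interval has the form

$$I=dr^2+\sum_q\beta_q^2(r)\,Q_q .\tag{2}$$

Following [1], $r$ is called the vertical distance. If $r$ ranges over all of $\mathbb R$, then $I$ is complete. Indeed, a curve of finite length keeps $r$ in a compact interval, on which each $\beta_q$ is bounded away from zero. Put

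$$\mu_q=(\partial_r\beta_q/\beta_q)^2,\qquad \nu_q=\partial_r^2\beta_q/\beta_q .$$

**Proposition 1.** *Assume that $M_q$ has sectional curvature in $[-\kappa_q,0]$, that the $\partial_r\beta_q$ all have the same sign, and that $\nu_q\ge0$. Then every sectional curvature $K^{\mathcal M}$ of (2) satisfies*

$$-\sum_q\left(\kappa_q/\beta_q^2+\mu_q+\nu_q\right)\le K^{\mathcal M}\le-\min_q\min(\mu_q,\nu_q).\tag{3}$$

**Proof:** a level set of $r$ is a Riemannian product, with curvature tensor denoted $R^{\rm lev}$. Its shape operator $L$ acts on $TM_q$ as the scalar $\partial_r\beta_q/\beta_q$, so $L$ is parallel along the level set. By the Codazzi equation, the curvature components of $I$ which contain $\partial_r$ exactly once are zero.

Let $c\,\partial_r+u$ and $\tilde c\,\partial_r+\tilde u$ be orthonormal, with $u,\tilde u$ tangent to $M$, and put $y=c\tilde u-\tilde cu$. The Gauss and radial curvature equations [8] give

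$$K^{\mathcal M}=R^{\rm lev}(u,\tilde u,\tilde u,u)-I(Lu\wedge L\tilde u,\,u\wedge\tilde u)-\sum_q\nu_q\,I(y_q,y_q).\tag{4}$$

Here $\|u\wedge\tilde u\|_I^2+\|y\|_I^2=1$. By the sign assumption, any product of two eigenvalues of $L$ lies between $\min\mu_q$ and $\max\mu_q$. This gives (3). ■

### B. Radial functions

Let $M=G/K$ be a symmetric space of non-compact type, with origin $o$, dimension $N$ and metric $Q=\langle\cdot,\cdot\rangle$. The following structure theory is standard [9].

Write $\mathfrak g=\mathfrak k+\mathfrak p$ for the Cartan decomposition. Let $\mathfrak a\subset\mathfrak p$ be a maximal Abelian subspace, identified with the flat $\exp(\mathfrak a)\cdot o$. Its dimension $k$ is the rank of $M$. Sums over $\lambda$ run over the positive roots, which have multiplicities $m_\lambda$ and are identified with vectors of $\mathfrak a$. The open Weyl chamber $C$ contains the vector $\varrho=\sum m_\lambda\lambda$.

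A function is called *radial* if it is $K$-invariant. For such a function,

$$\int_M\varphi\,d{\rm vol}={\rm const}\int_C\varphi(a)\,e^{V(a)}da,\qquad V(a)=\sum m_\lambda\log\sinh\lambda(a).\tag{5}$$

The flat is totally geodesic and orthogonal to the $K$-orbits. The metric of the orbit through $a$ carries the factor $\sinh^2\lambda(a)$ in the directions belonging to $\lambda$. Therefore, a smooth radial function $\varphi$ has its gradient tangent to the flat. Its Hessian at $a\in C$ is the direct sum of the Euclidean Hessian of $\varphi|_{\mathfrak a}$ and of the scalars

$$\lambda(\nabla\varphi)\coth\lambda(a)\qquad\text{with multiplicity }m_\lambda.\tag{6}$$

**Remark 1:** a smooth radial function has the same Lipschitz constant on $M$ as on $\mathfrak a$. It is geodesically convex on $M$ if and only if it is convex on $\mathfrak a$. Indeed, a convex function on $\mathfrak a$ which is invariant under reflection in $\ker\lambda$ has $\lambda(\nabla\varphi)\ge0$ wherever $\lambda(a)>0$, so the scalars (6) are non-negative. ■

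Let $f=d^2(o,\cdot)/2$ and $X=\nabla f$, so that $X(a)=a$ on the flat. By (6),

$$h:=\Delta f=k+\sum m_\lambda\,\lambda(a)\coth\lambda(a)\ \ge N.\tag{7}$$

Since $z\coth z$ is convex and Lipschitz on $\mathbb R$, the smooth function $h$ is convex and Lipschitz on $M$.

## III. Curvature of the Riemannian Gaussian model

Let $M$ be a simply-connected symmetric space of non-positive curvature. Then $M=M_1\times\dots\times M_l$, where each $M_q$ is either a line or an irreducible space of non-compact type. Write $N_q=\dim M_q$.

Put $t=\sigma^2$ and $\theta=\log t$, and let a dot denote $d/d\theta$. Under the distribution (1), define

$$F=\frac{d^2(x,\bar x)}{2t},\qquad A=\mathbb E F,\qquad S={\rm Var}\,F,\qquad B=S-A,\qquad D=A-B.\tag{8}$$

A subscript $q$ denotes the same quantities for $M_q$. The components of $x$ are independent, so $S=\sum S_q$. In this notation, Proposition 3 of [1] states that the Rao-Fisher metric of (1) is the metric (2) with

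$$dr=\sqrt S\,d\theta,\qquad \beta_q^2=\frac{2A_q}{N_q\,t}.\tag{9}$$

**Theorem 1.** *For every simply-connected symmetric space $M$ of non-positive curvature, the parameter space $\mathcal M$ of the Riemannian Gaussian model is a Hadamard manifold under its Rao-Fisher metric. Each $\log\beta_q$ is a strictly decreasing, convex function of $r$. There is a constant $c_M$ such that all sectional curvatures satisfy*

$$-c_M\le K^{\mathcal M}\le-\min_q\,(\partial_r\log\beta_q)^2<0.\tag{10}$$

**Remark 2:** by the Cartan-Hadamard theorem, any two Riemannian Gaussian distributions are joined by exactly one geodesic. Every geodesic constructed in Proposition 6 of [1] is therefore globally minimising. Moreover, every probability measure on $\mathcal M$ with a finite second moment has a unique barycentre [10]. Together with the lower bound in (10), the Hadamard property also supplies the geometric hypotheses of the optimisation theory in [11]. ■

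**Remark 3:** for $M=\mathbb R^N$, the upper bound in (10) is an equality, with value $-1/(2N)$. When $M$ is not flat, it cannot be replaced by a negative constant. Indeed, for a non-flat factor, $\beta_q$ decreases to a positive limit as $r\to\infty$ (Appendix C), so $\nu_q$ cannot stay away from zero. ■

Since $\partial_\theta F=-F$ and $\partial_\theta\log p=F-A$, differentiation under the integral gives

$$\dot A=B,\qquad \dot S=\mathbb E(F-A)^3-2S.\tag{11}$$

Thus, the curvature involves a third moment. The required control is provided by the next proposition, which is proved in Section IV.

**Proposition 2.** *If $M$ is of non-compact type, with dimension $N$ and rank $k$, then for every $t>0$,*

$$A\ge\frac N2,\qquad B>0,\qquad D\ge\frac k2,\qquad \dot D\le\frac{BD}{2A}.\tag{12}$$

**Proof of Theorem 1:** for a line, $A=S=D=1/2$ and $B=0$. Hence (12) holds for every factor, with $B_q\ge0$ in place of $B_q>0$. In particular, $0<D_q\le A_q$ and $S\ge1/2$. It follows that $r$ ranges over $\mathbb R$, so $\mathcal M$ is complete. It is simply-connected because $M$ is.

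Let $\ell_q=\log\beta_q$. From (9), (11) and (12),

$$\dot\ell_q=-\frac{D_q}{2A_q}<0,\qquad \ddot\ell_q=\frac{B_qD_q-A_q\dot D_q}{2A_q^2}\ge0,\qquad \dot S_q=2B_q-\dot D_q\ge0 .$$

Consequently,

$$\nu_q-\mu_q=\partial_r^2\ell_q=\frac{\ddot\ell_q}{S}-\frac{\dot\ell_q\,\dot S}{2S^2}\ge0.\tag{13}$$

Proposition 1 now gives the upper bound in (10). The lower bound is proved in Appendix C. ■

## IV. The third-order inequality

In this section, $M$ is of non-compact type, $\bar x=o$, and $t$ is fixed. The moments of $F$ will be expressed through the velocity field which transports the Gaussian distribution as $\theta$ increases.

At second order, this is the covariance representation of Helffer and Sjöstrand [12]. Third-order calculations of a related kind occur in Ledoux's iterated gradients [13] and in higher-order Otto calculus [14]. Preservation of convexity by a diffusion was used to study transport maps by Kim and Milman [15]. The additional ingredient here is that the symmetry of $M$ gives a sign to the third-order terms.

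For a smooth vector field $\xi$, put ${\rm Div}\,\xi={\rm div}\,\xi-\langle X,\xi\rangle/t$. Integration by parts with cut-off functions shows that

$$\mathbb E\,{\rm Div}\,\xi=0\quad\text{if $\xi$ and ${\rm Div}\,\xi$ have polynomial growth in }d(o,\cdot).\tag{14}$$

For example, ${\rm Div}\,X=h-2F$. Therefore $2A=\mathbb Eh\ge N$, which is the first inequality in (12).

**Proposition 3.** *The Poisson equation*

$${\rm Div}\,\nabla u=A-h/2\tag{15}$$

*has a smooth radial solution $u$ which is convex and Lipschitz, and whose Hessian has polynomial growth.*

The proof is in Appendix A. Define

$$v=X/2+\nabla u,\qquad w=X-v.$$

Then ${\rm Div}\,v=A-F$. Applying (14) to $\varphi v$ gives

$$\mathbb E[(F-A)\varphi]=\mathbb E\langle v,\nabla\varphi\rangle\tag{16}$$

whenever $\varphi$ and $\nabla\varphi$ have polynomial growth. Put

$$e_0=\mathbb E\|v\|^2/t,\qquad e_1=\mathbb E\langle v,w\rangle/t,\qquad e_2=\mathbb E\|w\|^2/t.$$

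From $X=v+w$, and from (16) with $\varphi=F$,

$$2A=e_0+2e_1+e_2,\qquad S=e_0+e_1,\qquad D=e_1+e_2.\tag{17}$$

Let $v'$ be the Jacobian matrix of the restriction of $v$ to $\mathfrak a$. It is symmetric, and the convexity of $u$ implies

$$v'\ge\tfrac12\,{\rm Id},\qquad \lambda(v)\ge0\quad\text{on }C.\tag{18}$$

Define three radial functions by their values on $C$:

$$\begin{aligned}
\tau_1&={\rm tr}\,v'+\sum m_\lambda\frac{\lambda(v)\,\lambda(a)}{\sinh^2\lambda(a)},\\
\tau_2&={\rm tr}\,(v'^{\,2})+\sum m_\lambda\frac{\lambda(v)^2}{\sinh^2\lambda(a)},\\
\tau_3&={\rm tr}\,(v'^{\,3})+\sum m_\lambda\frac{\lambda(v)^3\coth\lambda(a)}{\sinh^2\lambda(a)}.
\end{aligned}\tag{19}$$

**Proposition 4.** *The following identities hold:*

$$\mathbb E\tau_1=D,\qquad \mathbb E\tau_2=e_1,\qquad \mathbb E(F-A)^3=3e_0+2\,\mathbb E\tau_3.\tag{20}$$

The proof is in Appendix B.

**Proof of Proposition 2:** by (17), $B=\mathbb E\langle X,\nabla u\rangle/t$. Being convex and radial, $u$ has its minimum at $o$, and $\langle X,\nabla u\rangle\ge u-u(o)\ge0$. By (15), $u$ is not constant. Hence $B>0$. Next, (18) gives $\tau_1\ge k/2$, so $D\ge k/2$.

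For the last inequality, write the traces in (19) as sums over the eigenvalues of $v'$. All terms in (19) are non-negative by (18). Since $z\coth z\ge1$, each term of $\tau_2$ is at most the geometric mean of the corresponding terms of $\tau_1$ and $\tau_3$. The Cauchy-Schwarz inequality therefore gives

$$e_1^2\le D\;\mathbb E\tau_3 .$$

Put $y=e_2/D$, so that $e_1=(1-y)D$. By (11), (17) and (20),

$$\begin{aligned}\dot D&=4S-2A-\mathbb E(F-A)^3=2e_1-e_2-2\,\mathbb E\tau_3\\&\le2e_1-e_2-2e_1^2/D=D\,y(1-2y)\le\tfrac12D\,(1-2y),\end{aligned}$$

where the last step is $(1-2y)^2\ge0$.

Finally, $D=\mathbb E\langle X,w\rangle/t$, so a second use of Cauchy-Schwarz gives $D^2\le2Ae_2$. This means $1-2y\le1-D/A=B/A$, which completes the proof of (12). ■

## V. Further models: Riemannian Laplace and von Mises-Fisher

Theorem 1 of [1] states that an invariant location-scale model on an irreducible symmetric space of dimension $N$, with scale parameter $s$, has Rao-Fisher metric

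$$I=\mathbb E(\partial_s\log p)^2\,ds^2+N^{-1}\,\mathbb E\|\nabla_{\bar x}\log p\|^2\,Q.\tag{21}$$

### A. The Riemannian Laplace model

This model, introduced for covariance matrices in [16], has densities

$$p(x|\bar x,s)=\exp[-s\,d(x,\bar x)-\Lambda(s)].$$

On a space of non-compact type, $\Lambda(s)$ is finite exactly when $s>\|\varrho\|$. This follows from (5): one has $V(a)\le\langle\varrho,a\rangle$, while $V(a)-\|\varrho\|\|a\|$ is bounded below on the distant part of the unit tube around the ray through $\varrho$.

**Theorem 2.** *Let $M$ be an irreducible symmetric space of non-compact type. Under the Rao-Fisher metric of the Riemannian Laplace model, $M\times(\|\varrho\|,\infty)$ is a Hadamard manifold with strictly negative sectional curvature.*

The proof uses a one-dimensional fact, established in Appendix D.

**Proposition 5.** *Let $T$ have density $e^{-U}$ on $(0,\infty)$, where $U$ is smooth, $U''>0$, and $U'<0$ near zero. Let $g\ge0$ be smooth and of at most linear growth, with $g'>0$. If $g'/U''$ is non-decreasing, then*

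$${\rm Cov}\left((T-\mathbb ET)^2,\,g(T)\right)>0 .$$

**Proof of Theorem 2:** by (21), $I=\Lambda''(s)\,ds^2+(s^2/N)\,Q$.

*Completeness.* The curve $s\mapsto2\sqrt{p(\cdot|o,s)}$ lies on the sphere of radius 2 in $L^2(M)$, and has speed $\sqrt{\Lambda''}$. If either end had finite length, the curve would converge to a point of that sphere. However, $p\to0$ almost everywhere at both ends. Indeed, $\Lambda\to\infty$ as $s\downarrow\|\varrho\|$, and $e^{\Lambda}\ge{\rm const}\cdot s^{-N}$ for large $s$. Hence $r$ ranges over $\mathbb R$.

*Curvature.* Here $\partial_r\beta=(N\Lambda'')^{-1/2}>0$. By Proposition 1, it suffices to prove that $-\Lambda'''$, which is the third central moment of $d(x,\bar x)$, is positive.

Suppose first that $k=1$. By (5), $T=d(x,\bar x)$ has density $e^{-U}$, with $U(a)=sa-V(a)+{\rm const}$. The function

$$U''(a)=\sum m_\lambda\|\lambda\|^2/\sinh^2(\|\lambda\|a)$$

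is positive and decreasing. Proposition 5, with $g(a)=a$, gives the result.

Now suppose $k\ge2$. Let $Z(t)$ be the normalising factor of (1), and put $\omega=s^2/2$. The classical identity

$$e^{-s\rho}=s\int_0^\infty(2\pi t)^{-1/2}e^{-\omega t-\rho^2/(2t)}\,dt\qquad(\rho\ge0)$$

gives

$$e^{\Lambda(s)}=s\int_0^\infty(2\pi t)^{-1/2}e^{-\omega t}Z(t)\,dt.$$

Let $T$ have density $e^{-U}$ proportional to the last integrand. Denote its mean, variance and third central moment by $c_1,c_2,c_3$. Three differentiations yield

$$-\Lambda'''=s^3c_3-3sc_2-2/s^3.\tag{22}$$

With $A,B,D$ the Gaussian quantities (8), one has $tZ'/Z=A$. Thus

$$U'=\omega-\frac{A-1/2}{t},\qquad U''=\frac{D-1/2}{t^2}.$$

By Proposition 2, $A\ge D\ge1$, so $U''>0$, and $U'<0$ near zero.

Take $g=A$. Then $g'=B/t>0$, and $g$ has at most linear growth because $A/t$ is decreasing. Moreover, $g'/U''=tB/(D-1/2)$. Using $\dot B=B-\dot D$ and (12),

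$$\frac{d}{d\theta}\log\frac{g'}{U''}=2-\frac{\dot D}{B}-\frac{\dot D}{D-1/2}\ge2-\frac{D}{2A}-\frac BA\,\frac{D}{2D-1}\ge\frac12 .$$

Therefore, Proposition 5 applies.

For a polynomial $\varphi$, integration by parts gives

$$\mathbb E\left[\varphi(T)\left(\omega T-A(T)-\tfrac12\right)\right]=\mathbb E[T\varphi'(T)].$$

The choices $\varphi(T)=1$, $T-c_1$ and $(T-c_1)^2$ give, respectively,

$$\begin{aligned}\omega c_1&=\mathbb EA(T)+\tfrac12\ge\tfrac32,\\ \omega c_2&=c_1+{\rm Cov}(T,A(T))\ge c_1,\\ \omega c_3&=2c_2+{\rm Cov}\left((T-c_1)^2,A(T)\right)\ge2c_2.\end{aligned}$$

Hence $s^3c_3\ge4sc_2$ and $c_2\ge6/s^4$. By (22), $-\Lambda'''\ge4/s^3>0$. ■

**Remark 4:** Theorem 2 covers hyperbolic spaces and covariance matrices of determinant one. Unlike (1), the Laplace density does not factorise over a product, and no claim is made here for reducible $M$. ■

### B. The von Mises-Fisher model

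This model has densities proportional to $e^{\langle z,x\rangle}$ on $S^{n-1}$, with parameter $z=\eta\bar x\in\mathbb R^n$. Let $R(\eta)=I_{n/2}(\eta)/I_{n/2-1}(\eta)$, a ratio of modified Bessel functions. The Rao-Fisher metric is smooth on $\mathbb R^n$, and away from the origin it equals

$$I=R'(\eta)\,d\eta^2+\eta R(\eta)\,Q.$$

See Proposition 3.3 of [17]. (This agrees with Proposition 2 of [1], once the plus sign in the expression of $\beta^2$ there is corrected to a minus sign.) Completeness for every $n$ is Proposition 7 of [1].

**Theorem 3.** *For every $n\ge2$, the parameter space of the von Mises-Fisher model is a Hadamard manifold. Its sectional curvatures vanish at $z=0$, are strictly negative elsewhere, and all tend to $-1/(2(n-1))$ as $\eta\to\infty$.*

**Proof:** the argument is a qualitative study of the Riccati equation

$$R'=1-R^2-(n-1)R/\eta.$$

This is a classical method for Bessel ratios [18], [19], and no novelty is claimed for the monotonicity property which it yields here.

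Put $\zeta=\eta R'/R>0$. Then $\zeta=\eta(1/R-R)-(n-1)$, and differentiation gives

$$\eta\zeta'=(\zeta+n-1)(1-\zeta)-2\zeta\,\eta R.\tag{23}$$

The power series of $R$ gives $\zeta=1-2\eta^2/(n(n+2))+O(\eta^4)$, so $\zeta'<0$ for small $\eta>0$. At a first positive zero of $\zeta'$, one would have $\zeta''\ge0$. But there, (23) gives $\eta\zeta''=-2\zeta\,(\eta R)'<0$. Therefore $\zeta'<0$ and $0<\zeta<1$ for all $\eta>0$.

With $\beta^2=\eta R$, one finds $\partial_r\beta=(1+\zeta)/(2\sqrt\zeta)$. Formula (4), which needs no sign assumptions, shows that every sectional curvature is a convex combination of

$$K^s=\frac{1-(\partial_r\beta)^2}{\beta^2}=-\frac{(1-\zeta)^2}{4\zeta\,\eta R},\qquad K^r=-\frac{\partial_r^2\beta}{\beta}=\frac{(1-\zeta)\,\zeta'}{4\zeta^2R}.$$

Both are negative, and both are $O(\eta^2)$ at zero.

At infinity, the expansion $R=1-(n-1)/(2\eta)+O(\eta^{-2})$ holds in a complex sector, and so may be differentiated. It gives $\zeta\sim(n-1)/(2\eta)$ and $\zeta'\sim-(n-1)/(2\eta^2)$. Hence $K^s$ and $K^r$ both tend to $-1/(2(n-1))$. ■

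**Remark 5:** this common limit explains the agreement between the two rows of Table I in [1], which was left unexplained there. ■

## VI. A counterexample: the Gaussian model on a sphere

Negative curvature does not follow from the warped structure alone. Replacing the von Mises-Fisher density by (1) is enough to destroy it.

**Proposition 6.** *For every $N\ge2$, the Rao-Fisher metric of the model (1) on $S^N$ has positive curvature on planes containing $\partial_r$, for all sufficiently large $\sigma$.*

**Proof:** put $s=1/(2\sigma^2)$, and let $r$ increase with $s$. Let $c_1,c_2,c_3$ be the mean, variance and third central moment of $d^2(x,\bar x)$. These are smooth up to $s=0$, with $c_1'=-c_2$ and $c_2'=-c_3$. By (21), $dr=\sqrt{c_2}\,ds$ and $\beta^2=4s^2c_1/N$. Therefore,

$$\partial_r\beta=\frac{2c_1-sc_2}{\sqrt{Nc_1c_2}},\qquad \frac{d}{ds}\log\partial_r\beta\,\Big|_{s=0}=\frac{c_3}{2c_2}-\frac{c_2}{c_1}.$$

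By (4), it suffices to prove $c_1c_3<2c_2^2$ for the uniform distribution.

Write $d(x,\bar x)=b+Y$, where $b=\pi/2$ and $Y$ has density proportional to $\cos^{N-1}$ on $(-b,b)$. Put $m=\mathbb EY^2$ and $j={\rm Var}\,Y^2$. Integration by parts gives

$$(N-1)\,\mathbb E[Y\tan Y]=1,\qquad (N-1)\,\mathbb E[Y^3\tan Y]=3m.$$

Both $Y^2$ and $\tan Y/Y$ increase with $|Y|$, so they are positively correlated under the law of $Y$ weighted by $Y^2$. This gives $\mathbb EY^4\le3m^2$, that is, $j\le2m^2$. By symmetry of $Y$,

$$c_1=b^2+m,\qquad c_2=4b^2m+j,\qquad c_3=12b^2j+\mathbb E(Y^2-m)^3\le13b^2j.$$

Consequently,

$$c_1c_3\le26b^4m^2+13b^2mj<2(4b^2m+j)^2=2c_2^2.\qquad\blacksquare$$

## Appendix A. Proof of Proposition 3

The operator ${\rm Div}\,\nabla=\Delta-X/t$ will be approximated by alternating an average with a dilation. Both operations preserve the cone $\mathcal C$ of smooth, radial, convex, Lipschitz functions.

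*Averaging.* Let $Y$ be uniformly distributed on the sphere of radius $\sqrt{2N\varepsilon}$ in $\mathfrak p$, and define

$$P_\varepsilon\varphi(x)=\mathbb E_Y\,\varphi(\exp(Y)\cdot x).$$

This is an average over isometries, and it commutes with the action of $K$. Therefore, it preserves $\mathcal C$ and does not increase Lipschitz constants. It is symmetric with respect to volume, because $Y$ and $-Y$ have the same law.

If $\varphi$ is radial and $H\in\mathfrak p$, then

$$\varphi(\exp Y\exp H\cdot o)=\varphi(\exp H\exp Y\cdot o).\tag{24}$$

This is Gelfand's classical argument. If $\vartheta$ is the Cartan involution, the map $g\mapsto\vartheta(g)^{-1}$ reverses products, fixes $\exp\mathfrak p$ pointwise, and preserves $K$. Since $G=\exp(\mathfrak p)K$, it preserves every double coset $KgK$, and (24) follows.

By (24), for radial $\varphi$, the value $P_\varepsilon\varphi(x)$ is the mean of $\varphi$ at distance $\sqrt{2N\varepsilon}$ from $x$, in a uniformly chosen direction. Taylor's formula then gives, for radial $\chi\in C_c^\infty(M)$,

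$$(P_\varepsilon\chi-\chi)/\varepsilon\longrightarrow\Delta\chi\tag{25}$$

uniformly, with supports in a fixed compact set.

*Dilation.* Put $\delta_c(\exp H\cdot o)=\exp(cH)\cdot o$. By Remark 1, the map $\varphi\mapsto\varphi\circ\delta_c$ preserves $\mathcal C$ and multiplies Lipschitz constants by $c$. Take $c=e^{-\varepsilon/t}$, so that $\delta_c$ is the flow of $-X/t$ at time $\varepsilon$.

*The discrete equation.* Let $J\varphi=(P_\varepsilon\varphi)\circ\delta_c$. Since $h\in\mathcal C$, the series

$$u_\varepsilon=\frac\varepsilon2\sum_{i\ge0}\left[J^ih-(J^ih)(o)\right]$$

converges locally uniformly to a convex radial function. This function satisfies

$$u_\varepsilon(o)=0,\qquad {\rm Lip}(u_\varepsilon)\le\frac{\varepsilon\,{\rm Lip}(h)}{2(1-c)},$$

and the last bound stays finite as $\varepsilon\to0$. By telescoping, $u_\varepsilon-Ju_\varepsilon=\varepsilon(h/2-\gamma_\varepsilon)$ for some constant $\gamma_\varepsilon$. Composing with $\delta_{1/c}$ gives

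$$\frac{P_\varepsilon u_\varepsilon-u_\varepsilon}{\varepsilon}-\frac{u_\varepsilon\circ\delta_{1/c}-u_\varepsilon}{\varepsilon}=\gamma_\varepsilon-\frac12\,h\circ\delta_{1/c}.\tag{26}$$

*The limit.* By the Arzelà-Ascoli theorem, $u_\varepsilon$ converges locally uniformly along some sequence $\varepsilon\to0$. Its limit $u$ is radial, convex and Lipschitz.

Integrate (26) against a radial $\chi\in C_c^\infty(M)$. In the first term, use the symmetry of $P_\varepsilon$ and (25). In the second, change variables and use the uniform convergence

$$\left[(\chi\circ\delta_c)\,{\rm Jac}\,\delta_c-\chi\right]/\varepsilon\longrightarrow-{\rm div}(\chi X)/t .$$

A choice of $\chi$ with non-zero integral shows that $\gamma_\varepsilon$ converges to some $\gamma$. Hence

$$\int_Mu\left(\Delta\chi+{\rm div}(\chi X)/t\right)d{\rm vol}=\int_M(\gamma-h/2)\,\chi\,d{\rm vol} .$$

Averaging over $K$ extends this to all test functions. By elliptic regularity, $u$ is smooth and ${\rm Div}\,\nabla u=\gamma-h/2$. By (14), $\gamma=\mathbb Eh/2=A$.

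*Growth of the Hessian.* All unit balls of $M$ are isometric, so the interior elliptic estimates [20] hold on them with uniform constants. Consider a unit ball centred at distance $\rho$ from $o$. On this ball, both $u$ and

$$\Delta u=\langle X,\nabla u\rangle/t+A-h/2$$

are $O(1+\rho)$. Thus, the $C^{1,1/2}$ norm of $u$ on the concentric ball of radius $1/2$ is $O(1+\rho)$. By (6), $X$ and $\nabla X$ are also $O(1+\rho)$, and $h$ is Lipschitz. The $C^{0,1/2}$ norm of $\Delta u$ on the smaller ball is therefore $O((1+\rho)^2)$. The Schauder estimate gives the same bound for the Hessian of $u$ at the centre. ■

## Appendix B. Proof of Proposition 4

Put $b=\nabla_vv$. The fields $X,v,b$ are smooth on $M$, $K$-invariant, tangent to the flat, and of polynomial growth. By (6), applied to $f/2+u$, each $\tau_i$ is at most $N\|\nabla v\|^i$, and so also has polynomial growth. The calculations below are made on $C$, but (14) is always applied on $M$. Thus, no boundary terms arise from the walls of $C$.

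By (5), an invariant field $\xi$ tangent to the flat satisfies

$${\rm Div}\,\xi={\rm tr}\,\xi'+\langle\nabla V-a/t,\xi\rangle\quad\text{on }C.$$

Apply this to $\nabla_\xi v=v'\xi$. Differentiating ${\rm Div}\,v=A-F$ in the direction $\xi$, and subtracting, gives

$${\rm Div}(\nabla_\xi v)={\rm tr}(v'\xi')-V''(v,\xi)-\langle w,\xi\rangle/t.\tag{27}$$

The derivatives of $V$ which are needed are

$$V''(v,\xi)=-\sum m_\lambda\frac{\lambda(v)\lambda(\xi)}{\sinh^2\lambda(a)},\qquad V'''(v,v,v)=2\sum m_\lambda\frac{\lambda(v)^3\coth\lambda(a)}{\sinh^2\lambda(a)}.$$

*The first two identities.* For $\xi=X$ and $\xi=v$, formula (27) reads

$${\rm Div}(\nabla_Xv)=\tau_1-\langle w,X\rangle/t,\qquad {\rm Div}\,b=\tau_2-\langle w,v\rangle/t.\tag{28}$$

Taking expectations gives $\mathbb E\tau_1=e_1+e_2=D$ and $\mathbb E\tau_2=e_1$. The second formula also shows that $\tau_2$ extends smoothly to $M$.

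*The third identity.* Write $\partial_v$ for differentiation along $v$ in the flat. Since $b'=\partial_vv'+v'^{\,2}$ and $\tau_2={\rm tr}(v'^{\,2})-V''(v,v)$,

$${\rm tr}(v'b')-V''(v,b)=\tfrac12\partial_v\tau_2+\tau_3 .$$

Also, ${\rm Div}(\tau_2v)=\partial_v\tau_2-(F-A)\tau_2$. Hence (27), with $\xi=b$, gives

$${\rm Div}\left(\nabla_bv-\tfrac12\tau_2v\right)=\tau_3+\tfrac12(F-A)\tau_2-\langle w,b\rangle/t.\tag{29}$$

The vector field on the left and the function on the right have polynomial growth, so (14) applies.

To evaluate the middle term, substitute $\tau_2$ from (28). Then apply (14) to $(F-A)b$, and (16) to $\langle v,w\rangle$. Since $\partial_vw=v-b$,

$$\begin{aligned}t\,\mathbb E[(F-A)\tau_2]&=-\mathbb E\langle X,b\rangle+\mathbb E\left[\langle b,w\rangle+\langle v,v-b\rangle\right]\\&=\mathbb E\|v\|^2-2\,\mathbb E\langle v,b\rangle .\end{aligned}$$

The expectation of (29) therefore gives

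$$\mathbb E\tau_3=\mathbb E\langle X,b\rangle/t-e_0/2.$$

On the other hand, two applications of (16) give

$$\mathbb E(F-A)^3=\frac2t\,\mathbb E[(F-A)\langle v,X\rangle]=\frac2t\,\mathbb E\langle X,b\rangle+2e_0 .$$

The last two formulae imply the third identity in (20). ■

## Appendix C. Proof of the lower bound in Theorem 1

By Proposition 1, it suffices to bound $\mu_q$ and $\nu_q$ above, and to bound $\beta_q$ away from zero for each non-flat factor.

*Bound on $\mu_q$ and $\nu_q$.* Consider one non-flat factor, and omit its subscript. The radial density is proportional to $\exp(V-\|a\|^2/(2t))$ on the convex set $C$, and $V$ is concave. For such a density, the Brascamp-Lieb inequality [21] states that ${\rm Var}\,\varphi\le t\,\mathbb E\|\nabla\varphi\|^2$.

Take $\varphi=(F-A)^2$, and put $c_3=\mathbb E(F-A)^3={\rm Cov}(F,\varphi)$. Then

$$c_3^2\le S\,{\rm Var}\,\varphi\le8S\,\mathbb E[(F-A)^2F]=8S(c_3+AS).$$

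It follows that $c_3\le S(8+\sqrt{8A})$.

Restore the subscripts, and put $\Gamma=6+\sqrt{8S}$, where $S=\sum S_q\ge A_q$. By (11), $\dot S_q\le\Gamma S_q$, and this also holds for lines. Since $S_q\le2A_q$ and $\dot B_q\le\dot S_q$,

$$\ddot\ell_q=\frac12\frac{d}{d\theta}\frac{B_q}{A_q}\le\frac{\dot B_q}{2A_q}\le\Gamma .$$

Together with $|\dot\ell_q|\le1/2$ and (13), this gives

$$\mu_q\le\frac1{4S},\qquad \nu_q\le\frac{5\Gamma+1}{4S}.$$

Both are bounded, because $S\ge1/2$.

*Bound on $\beta_q$.* Again consider one non-flat factor. The radial density vanishes on the walls of $C$, so integration by parts gives $\mathbb E\,a/t=\mathbb E\nabla V$. Since $\varrho\in C$,

$$\langle\varrho,\nabla V\rangle=\sum m_\lambda\lambda(\varrho)\coth\lambda(a)\ge\|\varrho\|^2 .$$

Therefore $\mathbb E\|a\|\ge t\|\varrho\|$, and $\beta^2=\mathbb E\|a\|^2/(Nt^2)\ge\|\varrho\|^2/N$. ■

## Appendix D. Proof of Proposition 5

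The density $e^{-U}$ is log-concave, so it decays exponentially. Put $\bar g=\mathbb Eg(T)$, and define

$$y(t)=e^{U(t)}\int_t^\infty(g-\bar g)\,e^{-U}=e^{U(t)}\int_0^t(\bar g-g)\,e^{-U}.$$

Since $g$ is strictly increasing, $y>0$. Near zero, $e^{-U}$ is increasing, so $y(t)\le\bar g\,t$ and $y(0+)=0$. Differentiating $y'-U'y=\bar g-g$ gives

$$(y'e^{-U})'=e^{-U}U''\,(y-\phi),\qquad \phi=g'/U''.\tag{30}$$

The function $y$ is non-decreasing. To see this, suppose $y'(t_0)<0$, and note that $y-\phi$ decreases on any interval where $y'<0$. There are two cases.

- If $y(t_0)\le\phi(t_0)$, then (30) keeps $y'e^{-U}$ at or below its negative value at $t_0$, for all $t>t_0$. Since $U$ is bounded below, $y\to-\infty$. This contradicts $y>0$.
- If $y(t_0)>\phi(t_0)$, then (30) keeps $y'e^{-U}$ at or below its value at $t_0$, for all $t<t_0$. Thus $y(0+)\ge y(t_0)>0$. This contradicts $y(0+)=0$.

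Finally, $(ye^{-U})'=-(g-\bar g)e^{-U}$, so integration by parts gives

$${\rm Cov}\left((T-\mathbb ET)^2,g(T)\right)=2\,{\rm Cov}(T,y(T)).$$

The right-hand side is positive, because $y$ is non-decreasing and not constant. ■
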